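# PERTURBED FISTA: A ONE-LEMMA PROOF OF THE CORRECTED CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Theorem 1 of Fort, Risser, Atchadé and Moulines controls FISTA for convex composite problems when the gradient is computed with errors. As printed, the theorem is false. This note corrects it and proves the corrected statement from one elementary lemma on strongly convex functions. After a change of scale, an iteration minimizes such a function, and the gradient error only adds a linear term to it. With one change of variable in its statement, the published bound holds with the same constants and for arbitrary errors, provided the smoothness assumption covers the extrapolated points. Under the published series condition, the bound stays finite exactly when the weighted errors are square-summable. The announced limit of the rescaled objective can fail to exist even without errors. It exists, and is zero, under additional conditions on the parameters and the errors.

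***Index Terms***— Proximal-Gradient algorithms, Nesterov acceleration, biased gradients, Stochastic Approximation.

## 1. INTRODUCTION

Consider the problem

$$\operatorname{argmin}_{\theta\in\Theta}\,(f(\theta)+g(\theta)),\qquad \Theta:=\{f+g<\infty\},\tag{1}$$

to be solved by FISTA [2] with an inexact gradient of $f$, under the following assumption.

**H1** *The functions $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ and $g:\mathbb R^d\to[0,+\infty]$ are convex, $g$ is lower semi-continuous, and the set $\mathcal L$ of solutions of (1) is non empty. The function $f$ has an $L$-Lipschitz gradient on a convex set containing $\Theta$ and the points where the algorithm evaluates $\nabla f$.*

This is A1 and A3a) of [1], except that smoothness is explicitly required where the gradient is used. Example 4 shows that this reading is necessary.

Theorem 1 of [1] makes three assertions: an explicit inequality, the boundedness of its right-hand side, and the existence of a limit. Each fails as printed (Section 4), so the printed statement cannot be proved. The contribution of this note is a short, self-contained proof of what does hold.

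- **The inequality** holds under H1 and the step-size condition of [1], with the published right-hand side, once the unperturbed auxiliary point on the left is replaced by the perturbed one. Alternatively, the left-hand side can be kept and one term deleted on the right (Theorem 1a-b).
- **Boundedness**, under the series condition of [1], is equivalent to a square-summability condition that [1] omits (Theorem 1c).
- **The limit** then exists for the whole energy, but not always for the objective term alone. Proposition 3 gives sufficient conditions for that term to tend to zero.

## 2. PERTURBED FISTA

For $\gamma>0$, set $\mathrm{Prox}_{\gamma,g}(v):=\operatorname{argmin}_{\theta\in\Theta}\{g(\theta)+\frac1{2\gamma}\|\theta-v\|^2\}$. As in [1], these minimizers are taken to exist, which is automatic when $f$ is finite. Given $\theta_0,\theta_1\in\Theta$ and errors $\{\eta_n\}$, the perturbed algorithm (P-FISTA) is, for $n\ge1$,

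$$\vartheta_n:=\theta_n+\frac{t_{n-1}-1}{t_n}(\theta_n-\theta_{n-1}),\qquad
\theta_{n+1}:=\mathrm{Prox}_{\gamma_{n+1},g}\big(\vartheta_n-\gamma_{n+1}(\nabla f(\vartheta_n)+\eta_{n+1})\big).\tag{2}$$

Let $p_n$ be the point that (2) would return instead of $\theta_{n+1}$ if $\eta_{n+1}$ were zero. Set

$$F:=f+g-\min(f+g),\qquad \Gamma_n:=\gamma_{n+1}t_n^2,\qquad e_n:=\gamma_{n+1}t_n\,\eta_{n+1},$$

$$z_n:=\theta_n+t_n(p_n-\theta_n),\qquad w_n:=\theta_n+t_n(\theta_{n+1}-\theta_n).$$

The point $w_n$ is written $\tilde z_n$ in [1]. Fix $\theta_\star\in\mathcal L$, and consider the following assumptions.

**H2** *$t_0=1$ and, for $n\ge1$: $t_n\ge1$, $\gamma_n\in\,]0,1/L]$ and $\tau_n:=\Gamma_{n-1}-(1-1/t_n)\Gamma_n\ge0$.*

**H3** *The series $\sum_n\langle z_n-\theta_\star,e_n\rangle$ converges.*

**H4** *$\sum_n\|e_n\|^2<\infty$.*

H2 and H3 are A3b) and A3c) of [1]. Define the energy and the bound of [1]:

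$$V_n:=\Gamma_nF(\theta_{n+1})+\tfrac12\|w_n-\theta_\star\|^2,\qquad
B_n:=V_0+\sum_{k=1}^n\big(\|e_k\|^2-\langle z_k-\theta_\star,e_k\rangle\big).$$

Since $t_0=1$, we have $V_0=\gamma_1F(\theta_1)+\frac12\|\theta_1-\theta_\star\|^2$.

The published theorem asserts, without H4, that (3) below holds with $z_n$ in place of $w_n$, that $B_n$ is bounded, and that $\Gamma_nF(\theta_n)$ converges. The corrected statement is the following.

**Theorem 1** *Assume H1 and H2.*

*a) For any errors and any $n\ge1$,*

$$\Gamma_nF(\theta_{n+1})+\tfrac12\|w_n-\theta_\star\|^2+\sum_{k=1}^n\tau_kF(\theta_k)\le B_n.\tag{3}$$

*b) For any errors and any $n\ge1$,*

$$\Gamma_nF(\theta_{n+1})+\tfrac12\|z_n-\theta_\star\|^2+\sum_{k=1}^n\tau_kF(\theta_k)\le B_{n-1}+\|e_n\|^2.\tag{4}$$

*c) Under H3, $\{B_n\}$ is bounded if and only if H4 holds. In that case both sides of (3) and (4) are bounded, $\sum_n\tau_nF(\theta_n)<\infty$, and $\lim_nV_n$ exists.*

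The proof uses a single lemma.

**Lemma 2** *Let $\psi$ be a real function on a convex set $C$, with $\psi-\frac12\|\cdot\|^2$ convex. If $z$ minimizes $\psi$ and $w$ minimizes $\psi+\langle e,\cdot\rangle$, then for all $u\in C$,*

$$\psi(w)+\tfrac12\|w-u\|^2\le\psi(u)+\|e\|^2-\langle z-u,e\rangle.$$

*Proof.* For $\phi:=\psi+\langle e,\cdot\rangle$ and $0<s<1$,

$$\phi(w)\le\phi(w+s(u-w))\le(1-s)\phi(w)+s\phi(u)-\tfrac{s(1-s)}2\|w-u\|^2.$$

Subtract $\phi(w)$, divide by $s$ and let $s\downarrow0$:

$$\psi(w)+\tfrac12\|w-u\|^2\le\psi(u)+\langle u-w,e\rangle.\tag{5}$$

In the same way, $\psi(z)+\frac12\|z-w\|^2\le\psi(w)$. Adding this to (5) at $u=z$ gives $\|z-w\|^2\le\langle z-w,e\rangle$. Hence $\langle z-w,e\rangle\le\|e\|^2$ by the Cauchy–Schwarz inequality. Insert this in (5). ∎

*Proof of Theorem 1.* Fix $n\ge1$. The contraction $x(u):=\theta_n+(u-\theta_n)/t_n$ maps $\Theta$ into itself, and sends $w_{n-1},w_n,z_n$ to $\vartheta_n,\theta_{n+1},p_n$. Let $\ell$ be the convex function obtained from $F$ by replacing $f$ with its tangent at $\vartheta_n$. On $C:=x^{-1}(\Theta)$, set

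$$\psi(u):=\Gamma_n\,\ell(x(u))+\tfrac12\|u-w_{n-1}\|^2
=\Gamma_n\Big(\ell(x(u))+\tfrac1{2\gamma_{n+1}}\|x(u)-\vartheta_n\|^2\Big).$$

Up to an additive constant, the bracket is the function that $p_n$ minimizes. Adding $\langle\eta_{n+1},x(u)\rangle$ to it gives the one that $\theta_{n+1}$ minimizes. Therefore $z_n$ minimizes $\psi$, and $w_n$ minimizes $\psi+\langle e_n,\cdot\rangle$.

By H1 and H2, $\ell\le F\le\ell+\frac1{2\gamma_{n+1}}\|\cdot-\vartheta_n\|^2$ on $\Theta$, that is,

$$\Gamma_nF(x(u))\le\psi(u)\le\Gamma_nF(x(u))+\tfrac12\|u-w_{n-1}\|^2.\tag{6}$$

Since $F$ is convex and $F(\theta_\star)=0$, we have $\Gamma_nF(x(\theta_\star))\le(\Gamma_{n-1}-\tau_n)F(\theta_n)$. So (6) gives

$$\Gamma_nF(\theta_{n+1})\le\psi(w_n),\qquad \psi(\theta_\star)\le V_{n-1}-\tau_nF(\theta_n).\tag{7}$$

a) By (7) and Lemma 2 at $u=\theta_\star$,

$$V_n+\tau_nF(\theta_n)\le V_{n-1}+B_n-B_{n-1}.\tag{8}$$

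Summing over $n$ gives (3).

b) Lemma 2 at $u=z_n$ gives $\psi(w_n)\le\psi(z_n)+\|e_n\|^2$. With $e=0$, it gives

$$\psi(z_n)+\tfrac12\|z_n-\theta_\star\|^2\le\psi(\theta_\star).\tag{9}$$

Combine these two inequalities with (7), and with (3) at rank $n-1$ (an equality at rank $0$).

c) The equivalence is read off the definition of $B_n$, which converges under H3 and H4. By (8), the sequence $V_n+\sum_{k\le n}\tau_kF(\theta_k)-B_n$ is non-increasing. It is bounded below, so it converges. The sum is non-decreasing and bounded, so it converges too, and hence so does $V_n$. ∎

**Relation to earlier work.** The energy $V_n$ goes back to [2]. The proof of the published theorem is in [3]; according to [1], it rests on a separate one-step estimate, [3, Lemma 23].

The usual treatment of errors (see [4], and [5, Lemma 3.3] for a recent version) writes a subgradient inclusion for the proximal step and turns it into a descent inequality through an identity between squared norms. That inequality is then recombined with weights depending on $t_n$. To obtain $B_n$, one also needs the non-expansiveness of the proximal map. Here one function $\psi$ and one lemma do all of this. No subgradient, property of the proximal map beyond its definition, or weighted recombination is used.

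The simplification lies in this arrangement, since the ingredients are classical. The quadratic growth (5) drives the exact analyses in [6, 7]. Measuring the error at the unperturbed point is taken from [1, 8]. The closest argument is that of Doikov and Nesterov [9, Section 1], from which I borrow the contraction. Their method contracts $f$ without linearizing it, does not contract $g$, and controls errors by their norms through a nonlinear recursion. Contracting the whole linearized model instead produces exactly the iterates (2), and turns the error into a linear term whose sign is retained.

## 3. THE LIMIT, AND MONTE CARLO ERRORS

The limit announced in [1] can be recovered when $\tau_n$ is large enough. The argument adapts the two-energy idea of Attouch and Peypouquet [10]. The second energy comes from the same lemma, applied at another point.

**Proposition 3** *Assume H1–H4. Assume also that $t_n=O(n)$, that $\tau_n\ge c\,\gamma_{n+1}t_n$ for some $c>0$ and all large $n$, and that $\sum_n\langle z_n-\theta_n,e_n\rangle$ converges. Then $\Gamma_nF(\theta_n)\to0$ and $\Gamma_nF(\theta_{n+1})\to0$.*

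*Proof.* Set $r_n:=\gamma_{n+1}t_nF(\theta_n)$, which is summable by Theorem 1c). Set also

$$W_n:=\Gamma_nF(\theta_n)+\tfrac12\|w_{n-1}-\theta_n\|^2,\qquad K_n:=\tfrac12\|w_n-\theta_n\|^2,$$

and $\epsilon_n:=\|e_n\|^2-\langle z_n-\theta_n,e_n\rangle$. Lemma 2 at $u=\theta_n$ and (6) give

$$\Gamma_nF(\theta_{n+1})+K_n\le W_n+\epsilon_n.\tag{10}$$

Now $w_n-\theta_{n+1}=(1-1/t_n)(w_n-\theta_n)$, and $\Gamma_{n+1}\le\Gamma_n+\gamma_{n+2}t_{n+1}$ by H2. Hence

$$W_{n+1}+K_n/t_n\le W_n+\epsilon_n+r_{n+1}.$$

The series $\sum_n(\epsilon_n+r_{n+1})$ converges. As in the proof of Theorem 1c), it follows that $W_n$ converges and $\sum_nK_n/t_n<\infty$.

Since $W_n\le t_nr_n+K_{n-1}$ for $n\ge 2$ and $t_n=O(n)$, we get $\sum_nW_n/n<\infty$. Thus $W_n\to0$, and (10) gives the second limit. ∎

The condition on $\tau_n$ holds for a constant step size with $t_n=1+n/b$, $b>2$. It also holds for $\gamma_n=\gamma_\star n^{-\mathsf a}$, $\mathsf a>0$, with $t_n=1+n/2$. It fails for a constant step size with $t_n=1+n/2$, and I do not decide whether the limit exists in that case.

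The extra conditions on the errors cost nothing in the Monte Carlo setting of [1]. Let $\theta_1$ and the parameters be deterministic, and let $\{\eta_n\}$ be adapted to a filtration $\{\mathcal F_n\}$. Set $b_n:=\|\mathbb E[e_n|\mathcal F_n]\|$.

**Corollary 4** *Assume H1, H2 and $\sum_n\mathbb E\big[b_n+\|e_n\|^2\big]<\infty$. Then, almost surely, H3 and H4 hold and $\sum_n\langle z_n-\theta_n,e_n\rangle$ converges.*

The moment condition follows directly from [1, Eqs. (13)–(15)].

*Proof.* H4 is immediate. Since $\psi\ge0$, (7) and (9) give $\frac12\|z_n-\theta_\star\|^2\le V_{n-1}$, so $\|z_n-\theta_\star\|\le1+V_{n-1}$. The variables $z_n$, $\theta_n$ and $V_{n-1}$ are $\mathcal F_n$-measurable. By (8) and induction, $V_n$ is integrable and

$$\mathbb E[V_n|\mathcal F_n]\le(1+b_n)V_{n-1}+b_n+\mathbb E[\|e_n\|^2|\mathcal F_n].$$

The Robbins–Siegmund theorem [11] states that a non-negative adapted sequence with $\mathbb E[U_{n+1}|\mathcal F_n]\le(1+b_n)U_n+c_n$ converges almost surely when $b_n,c_n\ge0$ are adapted and almost surely summable. So $V_n$, $z_n$ and $w_n$ are almost surely bounded. The same holds for $\theta_n$, because $\theta_{n+1}$ lies on the segment $[\theta_n,w_n]$.

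Let $v_n$ be either $z_n-\theta_\star$ or $z_n-\theta_n$; both are square-integrable. The series $\sum_n\langle v_n,\mathbb E[e_n|\mathcal F_n]\rangle$ converges absolutely. The remaining part of $\sum_n\langle v_n,e_n\rangle$ is a martingale whose conditional variances are almost surely summable. Such a martingale converges almost surely [12, Theorem 2.17]. ∎

## 4. THE LIMITS OF THE THEORY THROUGH FOUR EXAMPLES

In all the examples $d=1$, $L=1$ and $\mathcal L=\{0\}$, and assumptions A1 and A3 of [1] hold.

**Example 1: H4 cannot be omitted.** Take $f(\theta)=\theta^2/2$, $g=0$ and $\gamma_n=t_n=1$. Then $z_n=0$, so H3 holds for any errors, and $\theta_{n+1}=-\eta_{n+1}$. With $\eta_n=n$ for even $n$ and $\eta_n=0$ for odd $n$, we get $B_n\to\infty$, and $\Gamma_nF(\theta_n)$ is unbounded and has no limit. Moreover, if $\theta_1=0$ then (3) is an equality at $n=1$, so the coefficient of $\|e_k\|^2$ is sharp.

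**Example 2: $w_n$ cannot be replaced by $z_n$ in (3).** Take $f=0$, $g=|\cdot|$, $\gamma_n=t_n=1$, $\theta_1=4$, $\eta_2=1$ and no other error. Then $z_1=3$ and $\theta_2=2$. At $n=1$, the published left-hand side is $2+\frac92+4=\frac{21}2$, whereas $B_1=4+8+1-3=10$.

**Example 3: the limit may not exist, even without errors.** Take $f=0$, $g=|\cdot|$, $\eta_n=0$ and $\theta_1=3/2$. Oscillations for objectives of this kind are known in continuous time [13, 14]. The parameters below produce them in the discrete algorithm.

Build $a_0,a_1,\dots$ from consecutive blocks, where block $k\ge1$ consists of $N=2/h+3$ terms equal to $h=2^{-k}$. Set

$$\Gamma_n=a_0+\dots+a_n,\qquad t_n=\Gamma_n/a_n,\qquad\gamma_{n+1}=a_n^2/\Gamma_n.$$

Then H2 holds with $\tau_n=0$, the step sizes decrease, and $\Gamma_n\to\infty$. With $y_n:=\Gamma_n\theta_{n+1}$, the iteration (2) is equivalent to

$$y_n=y_{n-1}+a_nw_n,\qquad w_n=w_{n-1}-a_ns_n,\qquad s_n\in\partial|\cdot|(y_n).$$

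This system has a unique solution, because the proximal map is single-valued. At the $j$-th index of block $k$, $1\le j\le N$, the solution is $s_n=(-1)^{k-1}$ and

$$(y_n,w_n)=(-1)^{k-1}\Big(\tfrac{h^2}2\,j(N-j),\ 1+(2-j)h\Big).$$

Three facts verify this formula.

- For $k=j=1$, it gives the initial value $(y_0,w_0)=(3/4,3/2)$.
- Within a block, the recursion holds because $h(N+1)/2=1+2h$.
- At $j=N$, it gives $(-1)^k(0,1+h)$, which is the formula of block $k+1$ at $j=0$.

In every block, $y_n=0$ at $j=N$, and $|y_n|=(1+h)(1+2h)/2>1/2$ at $j=1+1/h$. Now $\Gamma_nF(\theta_{n+1})=|y_n|$, while $\Gamma_{n+1}F(\theta_{n+1})$ is at least $|y_n|$ and vanishes with it. Neither sequence converges. So no condition that is satisfied by zero errors can restore the published limit.

**Example 4: smoothness on $\Theta$ alone is not enough.** Let $g$ be the convex indicator of $\Theta=[0,\infty[$ and $f(\theta)=\theta+4\min(\theta,0)^2$, so that $\nabla f$ is constant on $\Theta$. Take $\gamma_n=1$, $t_n=1+n/2$, $\eta_n=0$ and $\theta_1=1$. Then $\theta_2=0$, $\vartheta_2=-1/4$ and $\theta_3=3/4$. Hence $\Gamma_2F(\theta_3)=3$, whereas $B_2=3/2$.
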